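# Sharp Convergence Rates of the Hotta–Yoshise Non-Interior-Point Algorithm for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the path-following algorithm of Hotta and Yoshise reduces its residual $\psi^k$ on solvable complementarity problems whose mapping is monotone on $\mathbb R^n$. The neighborhood is a convex cone subject to a condition that covers both of their examples. No nonsingularity or self-concordance is assumed. We prove the following. (a) If the Jacobian is locally Lipschitz, then $\psi^k=O(1/k)$. This order is sharp in the worst case, even over mappings on $\mathbb R^4$ whose third derivatives are uniformly bounded on bounded sets. (b) If the second derivative is locally Lipschitz and the skew-symmetric part of the Jacobian is constant, then $\psi^k=O(1/k^2)$. This covers smooth convex programs with linear constraints. (c) For a linear mapping, the convergence is geometric if a strictly complementary solution exists, and otherwise $\psi^k$ is exactly of order $1/k^2$. We also show that, in a worst-case bound, no finite degree of smoothness can replace the hypothesis on the skew-symmetric part in (b).

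## 1 Introduction

For a mapping $f:\mathbb R^n\to\mathbb R^n$ and $N=\{1,\dots,n\}$, the complementarity problem (CP) is

$$
\text{find }(x,y)\in\mathbb R^{2n}\ \text{ with }\ y=f(x),\quad (x,y)\ge0,\quad x_iy_i=0\ \ (i\in N).
$$

Hotta and Yoshise [6] attach to it the mapping $U(u,x,y)=(u,v,r)$ on $\mathbb R^n_{++}\times\mathbb R^{2n}$, where

$$
v_i=x_i+y_i-\sqrt{(x_i-y_i)^2+4u_i},\qquad r=y-f(x).
$$

Their algorithm drives $U$ to zero by damped Newton steps. It keeps $U$ in a cone and measures progress by a linear function $\psi$ of $U$. They prove global convergence and suggest that a polynomial bound may be possible, but give no rate.

We ask what the rate of this algorithm is when $f$ is nonlinear and merely monotone, and which properties of $f$ decide it. Our standing hypothesis is the following.

**Condition 1.1.** *The mapping $f$ is continuously differentiable and monotone on $\mathbb R^n$, and the CP has a solution.*

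The feasible-interior-point assumed in [6] guarantees a solution. We combine Condition 1.1 with one of two smoothness conditions.

**Condition 1.2.** *The Jacobian $\mathcal Df$ is locally Lipschitz.*

**Condition 1.3.** *The second derivative $\mathcal D^2f$ exists and is locally Lipschitz, and $\mathcal Df(x)-\mathcal Df(x)^T$ does not depend on $x$.*

Condition 1.3 holds for every linear complementarity problem (LCP). It also holds for the optimality system of a linearly constrained convex program whose objective has a locally Lipschitz third derivative.

The known rates for related methods fall into two groups.

**Rates under regularity assumptions.** Burke and Xu [1] and Chen and Xiu [2] prove global linear convergence of non-interior methods. Qi and Sun [11] do so for a modification of the algorithm of [6]. These results use hypotheses such as a uniform bound on the inverse Jacobians. Polynomial bounds for interior-point methods on nonlinear problems, such as [10], use a scaled Lipschitz condition.

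**Rates for linear problems.** Hotta, Inaba and Yoshise [5] obtain $O(\epsilon^{-6}\log(1/\epsilon))$ iterations for another smoothing method on monotone LCPs. Polynomial bounds are known for an interior-point method built on the same smoothing function [12], and for a recent smoothing Newton method for linear programs over symmetric cones [3].

We know of no earlier global rate for non-interior path-following on nonlinear monotone problems without a regularity assumption, and of no lower bound for the algorithm of [6]. Under Condition 1.1, and Condition 2.1 below on the cone, we prove the following.

| Problem | Upper bound on $\psi^k$ | Lower bound |
|---|---|---|
| Condition 1.2 | $O(1/k)$ | order $1/k$ in the worst case |
| Condition 1.3 | $O(1/k^2)$ | order $1/k^2$, by the next row |
| LCP with no strictly complementary solution | $O(1/k^2)$ | order $1/k^2$ for every such LCP and every start |
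| LCP with a strictly complementary solution | geometric | |

In particular, the algorithm has no iteration bound that is polynomial in $\log(1/\epsilon)$. These results concern this algorithm and not the complexity of the problem class. Regularized higher-order methods for monotone variational inequalities attain better exponents [13].

The gain from $1/k$ to $1/k^2$ comes from an inequality of Glaeser type [4], which Nesterov [9] used in the design of tensor methods. Our use of it draws on monotonicity outside the nonnegative orthant, a hypothesis characteristic of non-interior methods.

Section 2 describes the algorithm and the error of one step. Section 3 proves the upper bounds, and Section 4 treats linear problems. Section 5 constructs the slow nonlinear examples.

We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. The letter $c$ denotes positive constants that do not depend on the iteration and may change from line to line. The symbols $O(\cdot)$, $\gtrsim$ and $\asymp$ refer to such constants.

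## 2 The algorithm and the error of one step

Let $z=(u,x,y)$. Choose $z^1\in\mathbb R^n_{++}\times\mathbb R^{2n}$, and put

$$
\bar w=(\bar u,\bar v,\bar r):=U(z^1),\qquad \psi(z):=\bar w^TU(z)/\|\bar w\|^2 .
$$

**Condition 2.1.** *The neighborhood $C$ is the cone generated by a compact convex subset $B$ of the hyperplane $\{w:\bar w^Tw=\|\bar w\|^2\}$, and the following hold.*

(i) *$\bar w\in\operatorname{int}C$.*

(ii) *For each $(u,v,r)\in B$ there is an $\hat x$ with $\hat x>v/2$ and $f(\hat x)>v/2-r$.*

Let $C_1(\tau)$ be the cone whose base $B$ is the ball of radius $\tau$ about $\bar w$ in this hyperplane. For any $z^1$, it satisfies Condition 2.1 with $\hat x=x^1$ when $\tau$ is small. If the CP has a feasible-interior-point, then (ii) holds whenever $v\le0\le r$ on $B$. Hence both neighborhoods of [6, Lemma 6.1] are covered.

The following is the algorithm of [6, Section 4], with the descent test of [6, Theorem 6.3].

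**Algorithm.**

**Step 0.** Fix $\beta,\delta\in(0,1)$ and set $k:=1$.

**Step 1.** With $\psi^k:=\psi(z^k)$, solve $\mathcal DU(z^k)\Delta z=-U(z^k)+\beta\psi^k\bar w$.

**Step 2.** Let $\alpha^k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that

$$
U(z^k+\alpha\Delta z)\in\operatorname{int}C,\qquad \psi(z^k+\alpha\Delta z)\le\bigl(1-\alpha(1-\beta)/2\bigr)\psi^k. \tag{1}
$$

**Step 3.** Set $z^{k+1}:=z^k+\alpha^k\Delta z$, increase $k$ by one, and return to Step 1.

The matrix in Step 1 is nonsingular by [6, Lemma 4.2]. Since $U(z^k)/\psi^k\in B$, we have $\|U(z^k)\|\asymp\psi^k$ and $0<\psi^k\le1$.

We usually omit the index $k$. Let $w=(u,v,r)=U(z)$, and put

$$
a:=v/2,\qquad b:=v/2-r,\qquad p:=x-a,\qquad s:=y-a.
$$

Then

$$
(p,s)>0,\qquad p_is_i=u_i,\qquad x=p+a,\qquad f(x)=s+b. \tag{2}
$$

Let $\Delta w=(\Delta u,\Delta v,\Delta r)$ be the right-hand side in Step 1. Define $\Delta a,\Delta b,\Delta p,\Delta s$ by the same linear formulas. Differentiating (2) gives

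$$
s_i\Delta p_i+p_i\Delta s_i=\Delta u_i,\qquad \Delta x=\Delta p+\Delta a,\qquad \mathcal Df(x)\Delta x=\Delta s+\Delta b. \tag{3}
$$

The vectors $a,b,\Delta a,\Delta b$ are $O(\psi)$. The error of a step of length $\alpha\in(0,1]$ is

$$
g=(0,g_v,g_r):=U(z+\alpha\Delta z)-w-\alpha\Delta w ,
$$

and $g^k$ denotes the error of the accepted step.

**Lemma 2.2.** *Assume Conditions 1.1 and 2.1.*

(i) *We have $u^k=\mu^k\bar u$, where $\mu^1=1$, $\mu^{k+1}=(1-\alpha^k\gamma^k)\mu^k$ and $\gamma^k:=1-\beta\psi^k/\mu^k\in[0,1)$. Moreover,*

$$
\beta\psi^k\le\mu^{k+1}\le\mu^k\le c\psi^k .
$$

(ii) *The deviation $E^k:=U(z^k)-\mu^k\bar w$ satisfies $E^{k+1}=(1-\alpha^k)E^k+g^k$. For $j\le l$,*

$$
\sum_{k=j}^{l}\alpha^k\psi^k\le c\psi^j,\qquad \Bigl\|\sum_{k=j}^{l}g^k\Bigr\|\le c\psi^j. \tag{4}
$$

(iii) *We have $g_r=-\bigl[f(x+\alpha\Delta x)-f(x)-\alpha\mathcal Df(x)\Delta x\bigr]$. With $\pi_i:=p_i+s_i+\alpha(\Delta p_i+\Delta s_i)$ and $\pi_i^+:=\pi_i-g_{v,i}$,*

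$$
\pi_i^+\ge2\sqrt{u_i+\alpha\Delta u_i},\qquad g_{v,i}\,(\pi_i+\pi_i^+)=4\alpha^2\Delta p_i\Delta s_i. \tag{5}
$$

(iv) *There is a $\kappa>0$ such that (1) holds whenever $\|g\|\le\kappa\alpha\psi$. In particular, Step 2 terminates.*

**Proof:** (i): The first block of $U$ is linear, so $\mu^{k+1}=(1-\alpha^k)\mu^k+\alpha^k\beta\psi^k$. If $\mu^k\ge\beta\psi^k$, this gives $\mu^k\ge\mu^{k+1}\ge\beta\psi^k\ge\beta\psi^{k+1}$, and induction applies. The bound $\mu^k\le c\psi^k$ holds because $B$ is bounded.

(ii): The recursion follows from $\Delta w=-E-\gamma\mu\bar w$. By (1), $\alpha^k\psi^k\le2(\psi^k-\psi^{k+1})/(1-\beta)$, which gives the first sum. For the second, use $\|E^k\|\le c\psi^k$ and

$$
\sum_{k=j}^lg^k=E^{l+1}-E^j+\sum_{k=j}^l\alpha^kE^k .
$$

(iii): The formula for $g_r$ is immediate. Put $\tilde p=p_i+\alpha\Delta p_i$ and $\tilde s=s_i+\alpha\Delta s_i$. The definition of $v$ gives

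$$
\pi_i^+=\sqrt{(\tilde p-\tilde s)^2+4(u_i+\alpha\Delta u_i)} .
$$

By (3), $\tilde p\tilde s=u_i+\alpha\Delta u_i+\alpha^2\Delta p_i\Delta s_i$. Hence $\pi_i^2-(\pi_i^+)^2=4\alpha^2\Delta p_i\Delta s_i$.

(iv): We have

$$
U(z+\alpha\Delta z)=(1-\alpha)w+\alpha\beta\psi\bigl(\bar w+g/(\alpha\beta\psi)\bigr).
$$

For small $\kappa$, this lies in $C+\operatorname{int}C\subset\operatorname{int}C$. Its merit value is at most $(1-\alpha(1-\beta))\psi+\|g\|/\|\bar w\|$. So (1) holds if also $\kappa\le(1-\beta)\|\bar w\|/2$. Finally, $\|g\|=o(\alpha)$ as $\alpha\to0$. ∎

By (3) and Lemma 2.2(i), there is a vector $\chi$ such that

$$
\Delta p_i=(-\gamma/2+\chi_i)p_i,\qquad \Delta s_i=(-\gamma/2-\chi_i)s_i. \tag{6}
$$

The next lemma bounds the Newton direction without bounding $\mathcal DU^{-1}$. Its proof adapts a standard technique for infeasible interior-point methods (cf. [14]).

**Lemma 2.3.** *Assume Conditions 1.1 and 2.1, and let $(x^*,y^*)$ be a solution.*

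(i) *$\|(p,s)\|\le c$ and $p^Ty^*+s^Tx^*\le c\psi$.*

(ii) *$\|\chi\|\le c$, $\|\Delta x\|\le c$ and $\Delta x^T\mathcal Df(x)\Delta x\le c\psi$.*

**Proof:** (i): Write $(a,b)=\psi(a',b')$. Since $B$ is compact, there are a margin $\kappa_1>0$ and finitely many points $\hat x$ such that, at each iteration, one of them satisfies

$$
\hat x-a'\ge\kappa_1e,\qquad f(\hat x)-b'\ge\kappa_1e .
$$

Monotonicity and (2) give

$$
\begin{aligned}
0&\le(1-\psi)(x-x^*)^T(f(x)-y^*)+\psi(x-\hat x)^T(f(x)-f(\hat x))\\
&=-\psi\,p^T(f(\hat x)-b')-\psi\,s^T(\hat x-a')-(1-\psi)(p^Ty^*+s^Tx^*)+O(\psi),
\end{aligned}
$$

where the last term is bounded by $c\psi$ regardless of the size of $(p,s)$. Hence $\kappa_1e^T(p+s)\le c$. The second bound now follows from

$$
0\le(x-x^*)^T(f(x)-y^*)=-p^Ty^*-s^Tx^*+O(\psi).
$$

(ii): By (3), (6) and (i),

$$
0\le\Delta x^T\mathcal Df(x)\Delta x\le\sum_iu_i(\gamma^2/4-\chi_i^2)+c\psi(1+\|\chi\|).
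$$

Since $u_i\asymp\psi$, this bounds $\chi$. The other two estimates follow. ∎

**Remark 2.4.** The constants in Lemma 2.2 do not depend on $f$. Those in Lemma 2.3 depend on $f$ only through $\|(x^*,y^*)\|$, the margin $\kappa_1$ and the norms $\|(\hat x,f(\hat x))\|$.

## 3 Upper bounds for nonlinear problems

Lemma 2.3 shows that $\Delta x$ is almost a null direction of the quadratic form of $\mathcal Df(x)$. Under Condition 1.3, this forces $f$ to be almost affine along $\Delta x$.

**Lemma 3.1.** *Assume Conditions 1.1 and 1.3. For $x$ and $d$ in a bounded set and $0<t\le1$,*

$$
\|\mathcal D^2f(x)[d,d]\|\le\frac{d^T\mathcal Df(x)d}{t}+ct .
$$

**Proof:** Since $\partial_jf_i-\partial_if_j$ is constant, $\partial_l\partial_jf_i$ is symmetric in $i,j,l$. Therefore the function $q(x):=d^T\mathcal Df(x)d$ has gradient $\mathcal D^2f(x)[d,d]$. It is nonnegative on all of $\mathbb R^n$, and its gradient is locally Lipschitz. A step of length $t$ against the gradient gives

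$$
0\le q(x)-t\|\nabla q(x)\|+ct^2 .\qquad∎
$$

**Theorem 3.2.** *Assume Conditions 1.1 and 2.1.*

(i) *Under Condition 1.2, $\psi^k\le c/k$.*

(ii) *Under Condition 1.3, $\psi^k\le c/k^2$.*

*The constant depends on $f$ only through the quantities in Remark 2.4 and the Lipschitz constant of $\mathcal Df$, respectively $\mathcal D^2f$, on a ball determined by those quantities.*

**Proof:** By (6) and Lemma 2.3, there is a constant $\alpha_0>0$ such that $\pi_i\ge(p_i+s_i)/2$ for $\alpha\le\alpha_0$. For such $\alpha$, (5) and $p_i+s_i\ge2\sqrt{u_i}$ give

$$
|g_{v,i}|\le\frac{c\,\alpha^2\psi}{p_i+s_i}\le c\,\alpha^2\sqrt\psi. \tag{7}
$$

Under Condition 1.2, $\|g_r\|\le c\alpha^2$. Under Condition 1.3, we apply Lemma 3.1 with $d=\Delta x$ and $t=\sqrt\psi$. Together with Lemma 2.3(ii), it gives

$$
\|g_r\|\le\tfrac12\alpha^2\|\mathcal D^2f(x)[\Delta x,\Delta x]\|+c\alpha^3\le c\alpha^2(\sqrt\psi+\alpha).
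$$

Put $\rho=1$ in case (i) and $\rho=1/2$ in case (ii). Then $\|g\|\le\kappa\alpha\psi$ for all $\alpha\le\psi^\rho/c$, and Lemma 2.2(iv) yields $\alpha^k\gtrsim(\psi^k)^\rho$. By (1),

$$
\psi^{k+1}\le\psi^k\bigl(1-(\psi^k)^\rho/c\bigr),\qquad\text{so that}\qquad(\psi^{k+1})^{-\rho}\ge(\psi^k)^{-\rho}+\rho/c .
$$

Summation over $k$ completes the proof. ∎

**Remark 3.3.** By (2), $x^k$ and $f(x^k)$ are at least $-c\psi^ke$, and $|x_i^kf_i(x^k)|\le c\psi^k$. Also $\|\min(x^k,f(x^k))\|\le c\sqrt{\psi^k}$. Under Condition 1.3, this natural residual therefore falls below $\epsilon$ within $O(1/\epsilon)$ iterations.

## 4 The exact rate for linear problems

The lower bounds rest on (4). Errors of one sign cannot cancel, so the cone limits their total size.

By Lemma 2.2(i), there is a constant $\kappa_0\in(0,1)$ with $\mu^{k+1}\ge\kappa_0\mu^k$. For $0<\sigma<1$, define

$$
W(\sigma):=\{k:\ \kappa_0\sigma^2/2<\mu^k\le\sigma^2\}.
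$$

This is a set of consecutive indices. The steps indexed by it reduce $\mu$ by at least one half, so

$$
\sum_{k\in W(\sigma)}\alpha^k\gamma^k\ge1/2. \tag{8}
$$

**Lemma 4.1.** *Assume Conditions 1.1 and 2.1, and let $f$ be linear. Suppose that for some $i$ and all $k\in W(\sigma)$,*

$$
p_i+s_i+|\Delta p_i|+|\Delta s_i|\le c\sigma,\qquad \Delta p_i\Delta s_i\ge\gamma^2\sigma^2/c-c\sigma^3 .
$$

*If $\sigma$ is small, then $|W(\sigma)|\gtrsim1/\sigma$.*

**Proof:** On $W(\sigma)$ we have $\psi^k\asymp u_i^{k+1}\asymp\sigma^2$. By (4), $\pi_i-\pi_i^+=g^k_{v,i}=O(\sigma^2)$. We also have $\pi_i\le c\sigma$, and $\pi_i^+\gtrsim\sigma$ by (5). Hence $\pi_i+\pi_i^+\asymp\sigma$, and (5) gives

$$
g^k_{v,i}\ge\sigma(\alpha^k\gamma^k)^2/c-c\sigma^2\alpha^k .
$$

By (4), the sum of $g^k_{v,i}$ over $W(\sigma)$ is $O(\sigma^2)$, and the sum of $\alpha^k$ is $O(1)$. Thus $\sum_{W(\sigma)}(\alpha^k\gamma^k)^2\le c\sigma$. The assertion follows from (8) and the Cauchy–Schwarz inequality. ∎

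We use the error bound of Mangasarian and Shiau [7]. For a solvable monotone LCP, the distance from any $x$ to the set of solution vectors is at most $c(R+\sqrt R)$, where

$$
R:=\|(-x,\,-f(x),\,x^Tf(x))_+\| .
$$

The square-root behavior of degenerate components used below is familiar from interior-point theory [8].

**Theorem 4.2.** *Assume Conditions 1.1 and 2.1, and let $f(x)=Mx+q$.*

(i) *If some solution satisfies $x^*+y^*>0$, then $\psi^{k+1}\le(1-1/c)\psi^k$ for all $k$.*

(ii) *Otherwise, $\psi^k\asymp1/k^2$.*

**Proof:** (i): By Lemma 2.3(i), one of $p_i,s_i$ is $O(\psi)$ for each $i$. Since $p_is_i\asymp\psi$, we get $p_i+s_i\gtrsim1$. Now $g_r=0$, and the first inequality of (7) gives $\|g\|\le c\alpha^2\psi$ for $\alpha\le\alpha_0$. Hence $\alpha^k\gtrsim1$.

(ii): The upper bound is Theorem 3.2(ii). Let $J$ be the set of indices $i$ with $x_i=y_i=0$ at every solution. The solution set is convex, so some solution has $x_i^*+y_i^*>0$ for all $i\notin J$. In particular, $J\neq\emptyset$.

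By Remark 3.3, $R=O(\psi)$ at the iterates. The error bound then gives $p_i,s_i=O(\sqrt\psi)$ for $i\in J$.

Consider the subspace

$$
T:=\{(d,d'):\ d'=Md,\ \ d_i=0\text{ if }y_i^*>0,\ \ d_i'=0\text{ if }x_i^*>0\}
$$

and the vector

$$
\Bigl(\Delta p+\tfrac\gamma2(p-x^*),\ \ \Delta s+\tfrac\gamma2(s-y^*)\Bigr).
$$

By (2), (3), (6) and Lemma 2.3, this vector satisfies the equations of $T$ up to $O(\psi)$. It is therefore within $O(\psi)$ of some $(d,d')\in T$. By (6), its components with index $i\in J$ are $(p_i\chi_i,-s_i\chi_i)$. Thus

$$
0\le d^TMd=\sum_{i\in J}d_id_i'\le-\sum_{i\in J}u_i\chi_i^2+c\psi^{3/2}\|\chi_J\|+c\psi^2 .
$$

It follows that $\|\chi_J\|\le c\sqrt\psi$, and so

$$
\Delta p_i\Delta s_i=u_i\gamma^2/4+O(\psi^2)\qquad(i\in J).
$$

Hence Lemma 4.1 applies for every small $\sigma$. Given a large $k$, take $\sigma^2=2\mu^k/\kappa_0$. Every index in $W(\sigma)$ is less than $k$, so $k\gtrsim1/\sqrt{\mu^k}$. ∎

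Linear programs fall under case (i), but the constant there can be exponentially large in the input length.

**Theorem 4.3.** *Let $n=2$. Fix $\beta$, $\delta$, a vector $\bar w\in\mathbb R^2_{++}\times\mathbb R^2_{--}\times\mathbb R^2_{++}$, and a cone as in Condition 2.1 with $v\le0\le r$ on $B$. Apply the algorithm, from $z^1=U^{-1}(\bar w)$, to*

$$
f(x)=(\sigma-x_2,\ x_1-\sigma).
$$

*This is the optimality system for minimizing $\sigma x_1$ subject to $x_1\ge\sigma$, $x_1\ge0$. For small $\sigma>0$, we have $\psi^k\ge\sigma^2/c$ for all $k\le1/(c\sigma)$, with $c$ independent of $\sigma$.*

**Proof:** The problem has a feasible-interior-point, so $z^1$ exists by [6, Lemmas 2.1 and 2.3, Theorem 2.10]. The proof of Lemma 4.1 uses only the constants of Lemma 2.2, which do not depend on $\sigma$.

On $W(\sigma)$, (2) gives

$$
s_1+p_2=\sigma+O(\sigma^2),\qquad p_1-s_2=\sigma+O(\sigma^2),\qquad p_is_i\asymp\sigma^2 .
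$$

One of $s_1,p_2$ is at least $\sigma/4$. So one of $p_1,s_2$ is $O(\sigma)$, and hence both are. Therefore all four numbers are $\asymp\sigma$.

By (3), $\Delta p_2=-\Delta s_1+O(\sigma^2)$ and $\Delta s_2=\Delta p_1+O(\sigma^2)$. Substituting into $s_i\Delta p_i+p_i\Delta s_i=-\gamma p_is_i$ and solving, we obtain

$$
\Delta p_1=-\gamma\,\frac{p_1s_2(s_1+p_2)}{p_1p_2+s_1s_2}+O(\sigma^2),\qquad
\Delta s_1=-\gamma\,\frac{s_1p_2(p_1-s_2)}{p_1p_2+s_1s_2}+O(\sigma^2).
$$

Both fractions are $\asymp\sigma$, so Lemma 4.1 applies with $i=1$. ∎

## 5 A class of slow nonlinear examples

We construct a mapping on $\mathbb R^4$ whose coordinates have three roles. The first moves at a constant rate when $\psi\asymp\epsilon$. It forces the second and third to circulate on a very small scale. The fourth converts this motion into errors of one sign.

Fix an integer $\nu\ge3$. For a large constant $K\ge1$ and a small $\epsilon>0$, put

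$$
\ell:=K\epsilon^{1/(\nu-1)},\qquad A:=\sqrt\epsilon/\ell\le1/K .
$$

In this section the constants $c$ are also independent of $K$ and $\epsilon$. We choose $K$ first and then take $\epsilon$ sufficiently small.

Let $\varphi:\mathbb R\to[0,1]$ be smooth, with $\varphi=1$ on $(-\infty,-1]$, $\varphi=0$ on $[0,\infty)$ and $|\varphi'|\le3/2$. Define

$$
\theta(x_1):=\ell\,\varphi(\vartheta)\,(\cos\vartheta,\sin\vartheta),\qquad\vartheta:=(x_1-1/2)/\ell .
$$

Then $\|\theta\|\le\ell$ and $\|\theta'\|\le2$. Moreover, $\theta=0$ for $x_1\ge1/2$, and $\|\theta'\|=1$ for $x_1\le1/2-\ell$.

With $Z:=\{2,3\}$ and $\zeta:=(x_2-1,x_3-1)$, let

$$
\begin{aligned}
f_1(x)&:=\epsilon x_1,\\
f_Z(x)&:=\epsilon\bigl(\zeta-\theta(x_1)\bigr)+A^2\|\zeta\|^2\zeta,\\
f_4(x)&:=x_4-1+\tfrac12A\|\zeta\|^2 .
\end{aligned} \tag{9}
$$

We run the algorithm with $\bar w=(e,0,e)$, $z^1=U^{-1}(\bar w)$ and $C=C_1(\tau)$, where $\tau\le1/3$.

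**Lemma 5.1.** *The mapping (9) has a feasible-interior-point, and Conditions 1.1 and 2.1 hold. The constants of Lemma 2.3 are independent of $K$ and $\epsilon$. On each bounded set, the derivatives of $f$ of order at most $\nu$ are bounded independently of $K$ and $\epsilon$.*

**Proof:** For $d\in\mathbb R^4$,

$$
\begin{aligned}
d^T\mathcal Df(x)d={}&\epsilon\bigl(d_1^2+\|d_Z\|^2-d_1\,\theta'^Td_Z\bigr)+A^2\|\zeta\|^2\|d_Z\|^2\\
&+\bigl(2A^2(\zeta^Td_Z)^2+Ad_4\,\zeta^Td_Z+d_4^2\bigr).
\end{aligned}
$$

Each of the three terms is nonnegative, so $f$ is monotone. The point $x=(1,2,2,2)$ has $f(x)>0$, and $z^1$ exists as in Theorem 4.3.

A solution with $y^*=0$ is given by

$$
x_1=0,\qquad(\epsilon+A^2\|\zeta\|^2)\zeta=\epsilon\theta(0),\qquad x_4=1-A\|\zeta\|^2/2 .
$$

It has $\|\zeta\|\le\ell$, so it is uniformly bounded. Since $f(e)=(\epsilon,0,0,0)$, Condition 2.1(ii) holds with $\hat x=e$ and margin $1/2$. Remark 2.4 now applies.

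The $j$th derivative of $\epsilon\theta$ is $O(\epsilon\ell^{1-j})$, which is $O(1)$ for $j\le\nu$. The remaining terms of $f$ are polynomials with bounded coefficients. ∎

Put $\omega:=b+\mu e$. Both $a$ and $\omega$ are linear functions of the deviation $E$. By Lemma 2.2(ii),

$$
a^{k+1}=(1-\alpha^k)a^k+g_v^k/2,\qquad \omega^{k+1}=(1-\alpha^k)\omega^k+g^k_v/2-g^k_r. \tag{10}
$$

On $C_1(\tau)$ we have $|\mu-\psi|\le\tau\psi/2$ and $\|E\|\le3\tau\psi$. We may therefore fix $\tau$, depending only on $\beta$, so small that

$$
\psi\ge\mu/2,\qquad\gamma\ge(1-\beta)/2,\qquad|a_i|,\ |\omega_i|\le(1-\beta)\mu/100. \tag{11}
$$

Since $\Delta a=-a$ and $\Delta b=\gamma\mu e-\omega$, the equations (2) and (3) become

$$
f_i(x)=\mu(1/p_i-1)+\omega_i, \tag{12}
$$

$$
[\mathcal Df(x)\Delta x]_i+\frac{\mu}{p_i^2}\Delta x_i=-\gamma\mu(1/p_i-1)-\omega_i-\frac{\mu a_i}{p_i^2}. \tag{13}
$$

We index $\zeta$ and $\theta$ by $Z$. For $i\in Z$, we have $p_i=1+\zeta_i-a_i$, and (12) reads

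$$
(\epsilon+A^2\|\zeta\|^2)\zeta_i+\frac{\mu}{p_i}(\zeta_i-a_i)=\epsilon\theta_i(x_1)+\omega_i. \tag{14}
$$

**Lemma 5.2.** *Let $t:=\mu/\epsilon$.*

(i) *If $t\ge1$, then $x_1>1/2$.*

(ii) *If $t\le1/4$, then $x_1\le1/2-\ell$.*

(iii) *If $\beta/16\le t\le1$, then $\Delta x_1\le-1/c$.*

**Proof:** By (11) and (12),

$$
|1/p_1-1-p_1/t|\le0.02,\qquad|x_1-p_1|\le0.01 .
$$

The function $1/p-1-p/t$ is decreasing in $p$. Hence $p_1>0.6$ if $t\ge1$, and $p_1<0.4$ if $t\le1/4$. This proves (i) and (ii).

In case (iii), the same estimate gives $1/c\le p_1<2/3$. For $i=1$, the right-hand side of (13) is then at most $-(1-\beta)\mu/8$. The left-hand side is $(\epsilon+\mu/p_1^2)\Delta x_1$, and its coefficient is $\asymp\mu$. ∎

Let $k_0$, $k_1$ and $k_2$ be the first indices at which $x_1<1/2$, $x_1\le1/2-\ell$ and $t<\beta/16$, respectively. They exist by Theorem 3.2 and Lemma 5.2.

By Lemma 2.2(i) and (11), $\mu^{k+1}\ge\beta\mu^k/2$. Lemma 5.2 therefore gives $t^{k_0}<1$ and $t^{k_1}>\beta/8$. Consequently,

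$$
k_0\le k_1<k_2,\qquad\mu^{k_2}\le\mu^{k_1}/2, \tag{15}
$$

and Lemma 5.2(iii) applies for $k_0\le k<k_2$.

**Lemma 5.3.** *If $K$ is large enough, then*

$$
\sum_{k=k_1}^{k_2-1}(\alpha^k)^2\le c\sqrt\epsilon\,\ell .
$$

**Proof:** The fourth component of $g_r^k$ equals $-\frac12A\|\zeta^{k+1}-\zeta^k\|^2$. Since $\psi^{k_0}\le c\epsilon$, the bound (4) yields

$$
\sum_{k\ge k_0}\|\zeta^{k+1}-\zeta^k\|^2\le c\epsilon/A=c\sqrt\epsilon\,\ell\le c\ell^2/K. \tag{16}
$$

It remains to show that $\|\Delta\zeta\|\gtrsim1$ for $k_1\le k<k_2$.

*The iterates up to $k_1$.* At $k=1$ we have $a=\omega=0$ and $x_1>1/2$, so $\zeta=0$ by (14). Suppose that an iterate has $x_1\ge1/2$, $\zeta=0$ and $a_Z=0$. Then $\omega_Z=0$ by (14), and $\Delta\zeta=0$ by (13). Thus $\Delta p_Z=0$ and $\pi_i>0$ for $i\in Z$, so $g_{v,Z}=0$ by (5). The next iterate again has $\zeta=0$ and $a_Z=0$. By induction, $\zeta^{k_0}=0$.

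The steps with $k_0\le k<k_1-1$ decrease $x_1$ by at most $\ell$ in total. By Lemma 5.2(iii), their lengths $\alpha^k$ sum to $O(\ell)$. Since $\|\Delta x\|\le c$, they move $\zeta$ by $O(\ell)$. If $k_1>k_0$, the remaining step also moves $\zeta$ by $O(\ell)$, by (16).

Hence $\|\zeta^{k_1}\|\le c\ell$. Using $A^2\ell^2=\epsilon$ in (14), we obtain a constant $c_1$ with $\|\omega_Z^{k_1}\|\le c_1\epsilon\ell$.

*The iterates from $k_1$ to $k_2$.* We prove by induction that

$$
\|\omega_Z^k\|\le(c_1+1)\epsilon\ell\qquad(k_1\le k\le k_2). \tag{17}
$$

Suppose that (17) holds from $k_1$ up to some $l<k_2$, and consider any of these iterates.

If $|\zeta_i|>|a_i|$, then the two terms on the left of (14) have the same sign, so $|\zeta_i|\le c\ell$. Otherwise $|\zeta_i|\le|a_i|\le\epsilon\le\ell$. Thus $\|\zeta\|\le c\ell$ and $p_i=1+O(\ell)$ for $i\in Z$. The rows $Z$ of (13) now read

$$
H\Delta\zeta=\epsilon\,\theta'(x_1)\Delta x_1+O(\epsilon\ell),
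$$

where

$$
H:=(\epsilon+A^2\|\zeta\|^2)I+2A^2\zeta\zeta^T+\operatorname{diag}(\mu/p_i^2),\qquad\|H\|\le c\epsilon .
$$

Since $\|\theta'(x_1)\|=1$ and $|\Delta x_1|\gtrsim1$, it follows that $\|\Delta\zeta\|\gtrsim1$. By (16),

$$
\sum_{k=k_1}^{l}(\alpha^k)^2\le c\sqrt\epsilon\,\ell\le c\ell^2/K. \tag{18}
$$

Along each of these steps, $\|\zeta\|\le c\ell$ by (16). There the second derivative of $f_Z$ is $O(\epsilon/\ell+A^2\ell)=O(\epsilon/\ell)$. Hence

$$
\|g^k_{r,Z}\|\le c(\alpha^k)^2\epsilon/\ell .
$$

For $i\in Z$ we also have $\pi_i=1+O(\ell)$ and $\Delta p_i\Delta s_i=O(\epsilon)$. So (5) gives $\|g^k_{v,Z}\|\le c(\alpha^k)^2\epsilon$. By (10) and (18),

$$
\|\omega_Z^{l+1}\|\le c_1\epsilon\ell+c\,\epsilon\ell/K .
$$

For $K\ge c$, this is (17) at $l+1$. The lemma is (18) with $l=k_2-1$. ∎

**Theorem 5.4.** *Let $\nu\ge3$, $\beta,\delta\in(0,1)$, $n=4$, $\bar w=(e,0,e)$ and $C=C_1(\tau)$, with $\tau$ sufficiently small. For every small $\epsilon>0$ there is a $C^\infty$ monotone mapping $f$ with a feasible-interior-point such that the following hold, uniformly in $\epsilon$.*

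(i) *The quantities in Remark 2.4 are bounded, with margin $1/2$. The derivatives of $f$ of order at most $\nu$ are bounded on bounded sets.*

(ii) *The algorithm started at $U^{-1}(\bar w)$ satisfies*

$$
\psi^k\ge\epsilon/c\qquad\text{for all}\quad k\le\epsilon^{-\frac12-\frac1{\nu-1}}/c .
$$

**Proof:** Take the mapping (9), with $K$ fixed as in Lemma 5.3. Assertion (i) is contained in Lemma 5.1 and its proof.

Since $\mu^{k+1}\ge(1-\alpha^k)\mu^k$, (15) implies $\sum_{k=k_1}^{k_2-1}\alpha^k\ge1/2$. By Lemma 5.3 and the Cauchy–Schwarz inequality,

$$
k_2-k_1\gtrsim\frac1{\sqrt\epsilon\,\ell}=\frac1K\,\epsilon^{-\frac12-\frac1{\nu-1}} .
$$

For $k<k_2$, (11) gives $\psi^k\ge\beta\epsilon/32$. ∎

With $\nu=3$, Theorem 5.4 matches Theorem 3.2(i). It does so on mappings that have all the smoothness required in Condition 1.3. For every $\nu$, the exponent in (ii) exceeds $1/2$. Thus the uniform bound of Theorem 3.2(ii) fails without the hypothesis on the skew-symmetric part, whatever finite number of derivatives is controlled.

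## 6 Concluding remarks

On monotone problems with locally Lipschitz second derivative, the worst-case rate of the Hotta–Yoshise algorithm is $1/k$ in general. It is $1/k^2$ when the skew-symmetric part of the Jacobian is constant. On monotone LCPs, strict complementarity decides between geometric convergence and the rate $1/k^2$.

The lower bounds use only the Newton direction and the tests (1). They therefore hold for every rule that selects step lengths in $(0,1]$ satisfying these tests. A faster method of this type needs a different direction or a different neighborhood.

Theorem 5.4 is a worst-case statement, since the mapping depends on $\epsilon$. We do not know whether $\psi^k=O(1/k^2)$ for each fixed real-analytic monotone mapping. When $\nu\ge4$ derivatives are controlled, we have shown only that the worst-case exponent of $1/\epsilon$ lies between $\frac12+\frac1{\nu-1}$ and $1$. We have also not tracked the dependence of the constants on $n$.
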